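# Lattice Labeled Regression: Conditional Differential Entropy Is the Exact Threshold for Barnes–Wall Labels under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic lower bounds for multi-output regression suggest that high dimension helps once the conditional differential entropy $h(Y|X)$ of a label coordinate is negative. For unconstrained labels it does not. We prove that this threshold is exact when the label vector lies on a known translate of the Barnes–Wall lattice of unit density. The result holds for every joint distribution of input and label with $\mathbb EY^2<\infty$, provided that the distribution has a reflection symmetry or the lattice coordinates are given random signs. The noise may be multimodal, discrete or input dependent. As the dimension grows, the remaining label entropy per coordinate tends to $\max\{h(Y|X),0\}$. The optimal loss per coordinate tends to zero if $h(Y|X)<0$, and to its unconstrained value if $h(Y|X)>0$. In this per-coordinate sense, one classical lattice family matches random lattices on all memoryless channels at once. The proof turns any weak test of a single coordinate into an estimator of the whole label.

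## 1 Introduction

Many regression tasks ask for thousands of outputs at once, as in depth estimation and signal reconstruction. The label vector in such a task usually obeys global constraints. A regressor that uses them can beat one that predicts each coordinate separately. This paper asks which feature of the data distribution decides when it does.

### 1.1 Entropy Bounds for Regression

Yi et al. [1] proposed to study regression through conditional differential entropy instead of mean square error (MSE). For the $n$-output Gaussian model $X=\rho Y+\sqrt{1-\rho^2}Z$, they gave a lower bound on the generalization loss. It diverges with $n$ when $\rho<\rho_*:=\sqrt{1-1/(2\pi e)}$ and vanishes when $\rho>\rho_*$. They read $\rho_*$ as the boundary between a curse and a blessing of dimensionality. It is the point where $h(Y|X)$ changes sign.

Two questions remain. The optimal loss in that model is $n(1-\rho^2)$ for every $\rho$, so is the threshold ever attained? And since Gaussian entropy is a function of the variance, is entropy really the deciding quantity outside the Gaussian case?

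### 1.2 Lattice Labeled Regression

The sign of a differential entropy has meaning only relative to a unit of volume, and a lattice of unit density supplies one. We therefore let the regressor know which translate of a lattice contains the label. We take the Barnes–Wall lattice, which is explicit and does not depend on the data distribution. Both questions then have a positive answer.

The main difficulty is that non-Gaussian data do not share the rotational symmetries of the lattice. Such data can also expose arithmetic structure. For example, if a lattice has exponentially many short integer vectors, then nearly integer noise can defeat it at arbitrarily negative entropy.

### 1.3 Related Works

The first related line of work is lattice coding. Poltyrev [2] identified the Gaussian limit $1/(2\pi e)$, and Loeliger [3] showed that random lattices reach the entropy limit for general additive noise. Drawing a label from a random lattice translate is the dithered shaping of Campello, Dadush and Ling [4]. Polar lattices [5] reach the Gaussian limit with component codes designed for the channel. Our lattice is fixed in advance.

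A second line concerns the Barnes–Wall lattices [6]. Grigorescu and Peikert [7] list decode them at radii below the minimum distance, which is of order $n^{1/4}$, whereas typical noise has length of order $n^{1/2}$. Corlay et al. [8] observed nearly optimal Gaussian performance in dimensions 64 and 128. We know of no published proof that these lattices reach the entropy limit for any noise distribution.

A third line derives capacity from symmetry, for Reed–Muller codes on erasure channels [9] and on binary symmetric channels [10, 11]. The latter proofs compare nested codes of almost equal rate. The corresponding nested Barnes–Wall lattices differ in rate by a constant, and we do not use nesting. Our tools come from elsewhere:

- the description of invariant tensors by binary codes [12];
- the decomposition of matroids along 2-separations [13, 14];
- tree expansions and Onsager terms from message passing [15];
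- Hankel operators of tree series [16].

Our contributions are the following. We determine the limiting label entropy and generalization loss for arbitrary data distributions. We deduce a mutual information formula for every memoryless channel with real input. The main step is a theorem that converts detection into recovery. Proofs are in the Appendix.

## 2 Lattice Labeled Regression Data Model

Let $n=2^m$, and index coordinates by *sites* $s\in\mathbb F:=\mathbb F_2^m$. The Barnes–Wall lattice $\Lambda\subset\mathbb R^n$ is the integer span of the vectors
$$2^{\lfloor (m-\dim A)/2\rfloor-(m-1)/4}\,\mathbf 1_A,\qquad A\subseteq\mathbb F\text{ an affine subspace}.$$
It has covolume one and is invariant under the following maps [12, Sections 2 and 5]:

- **(S1)** permutations of the sites by affine bijections of $\mathbb F$;
- **(S2)** the sign changes $(-1)^{q(s)}$, for polynomials $q$ of degree at most two;
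- **(S3)** for even $j\le m$, the orthogonal Hadamard matrix $H_j=2^{-j/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)^{\otimes j}$, applied to each consecutive group of $2^j$ coordinates.

Our theorems use only these facts, so they also hold for the dual lattice $\Lambda^*$. We write $[\mathbf y]$ for $\mathbf y \bmod \Lambda$.

Let $(X,Y)$ be a pair with $X$ in a standard Borel space, $Y$ real and $\mathbb EY^2<\infty$. Then $h(Y|X)\in[-\infty,\infty)$. Let $(\mathbf X,\mathbf Y)$ consist of $n$ independent copies. The regressor sees $\mathbf X$ and $[\mathbf Y]$, and its optimal generalization loss is
$$\mathcal R_n:=\mathbb E\big\|\mathbf Y-\mathbb E[\mathbf Y\mid \mathbf X,[\mathbf Y]]\big\|^2 .$$

We call the model *balanced* if $(\iota X,-Y)$ has the same law as $(X,Y)$ for some measurable involution $\iota$. This covers $Y=\mu(X)+E$ with conditionally symmetric noise $E$, after subtracting $\mu(X)$.

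Every model becomes balanced when it is replaced by $((X,\epsilon),\epsilon Y)$ with an independent fair sign $\epsilon$. This is the same as flipping the coordinates of $\Lambda$ at random. Hence **the results below hold for every model if $\Lambda$ is given known random signs**.

## 3 Generalization Performance Threshold

Distributions on $\mathbb R^n/\Lambda$ have nonpositive differential entropy. When $h(Y|X)$ is finite,
$$H(\mathbf Y\mid\mathbf X,[\mathbf Y])=n\,h(Y|X)-h([\mathbf Y]\mid \mathbf X).\tag{1}$$
So every lattice of covolume one leaves entropy at least $n\max\{h(Y|X),0\}$. Our main result says that $\Lambda$ attains this bound to first order.

**Theorem 3.1** (Label Entropy for Arbitrary Data Distributions). *For every balanced model,*
$$\lim_{n\to\infty}\frac1nH(\mathbf Y\mid \mathbf X,[\mathbf Y])=\max\{h(Y|X),0\}.$$

Theorem 3.1 needs no density, smoothness or unimodality. It also determines the loss.

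**Theorem 3.2** (All-or-nothing Generalization Loss). *For every balanced model,*
$$\lim_{n\to\infty}\frac{\mathcal R_n}{n}=\begin{cases}0,&h(Y|X)<0,\\ \mathbb E\operatorname{Var}(Y|X),&h(Y|X)>0.\end{cases}$$

Theorem 3.2 separates entropy from MSE. Noise that is uniform on two intervals of length $0.4$ centered at $\pm1000$ has variance about $10^6$, yet the loss per coordinate vanishes. For Gaussian noise of variance $0.06$ the lattice gives no gain. In the model of [1], the transition is at $\rho_*$.

**Corollary 1** (Mutual Information for Memoryless Channels). *Suppose the model is balanced, $h(Y)$ and $h(Y|X)$ are finite, and $\Lambda$ is scaled by $e^{c}$. Then*
$$\tfrac1nI(\mathbf X;\mathbf Y\mid[\mathbf Y])\to(h(Y)-c)^+-(h(Y|X)-c)^+ .$$

Corollary 1 treats $Y$ as a channel input and $X$ as its output. Taking $c$ just above $h(Y|X)$ gives rates arbitrarily close to $I(X;Y)$, with vanishing loss per coordinate.

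Discrete noise gives arithmetic information. A function $f:\mathbb F\to\{\pm1\}$ is *bent* if all its Walsh coefficients are $\pm\sqrt n$.

**Corollary 2** (Short Integer Vectors). *For fixed $c,r>0$, each of $\Lambda$ and $\Lambda^*$ contains $e^{o(n)}$ vectors of $c\mathbb Z^n$ of length at most $r\sqrt n$. In particular, there are $2^{o(n)}$ bent functions on $\mathbb F$.*

The best earlier bound on bent functions that we know of is $2^{(11/32+o(1))n}$ [17].

## 4 From Detection to Recovery

A *finite model* has $Y=\xi+\sigma G$ with $\sigma>0$, where $(X,\xi)$ takes finitely many values, $(\iota X,-\xi)$ has the same law as $(X,\xi)$, and $G$ is an independent standard Gaussian. Theorem 3.1 reduces to such models.

Let $\nu_u$ be the law of $([\mathbf Y],(X_s)_{s\ne0})$ when $Y_0$ is replaced by $u+\sigma G_0$. Put $d_n(u):=\mathrm{TV}(\nu_u,\nu_0)$. Translating coordinate $0$ shows that $\mathrm{TV}(\nu_u,\nu_{u'})=d_n(u-u')$. Thus $d_n$ is even, subadditive and at most $|u|/\sigma$.

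Every sequence of dimensions therefore has a subsequence on which $d_n$ converges pointwise to some $d$. The set $Q:=\{u:d(u)=0\}$ of undetectable shifts is a closed subgroup of $\mathbb R$.

**Theorem 4.1** (Detection Implies Recovery). *Fix a finite model, such a subsequence, and $\varepsilon>0$. Along a further subsequence there is side information $S$ with*
$$\limsup\frac1nI(\mathbf Y;S\mid\mathbf X,[\mathbf Y])\le\varepsilon,\qquad \limsup\frac1n\sum_s\mathbb E\operatorname{dist}\big(2(Y_s-Y'_s),Q\big)^2\le\varepsilon,$$
*where $\mathbf Y'$ is a conditionally independent copy of $\mathbf Y$ given $(\mathbf X,[\mathbf Y],S)$.*

Theorem 4.1 leaves three cases. If $Q=\mathbb R$, the lattice is useless. If $Q=\{0\}$, the label is recovered. The case $Q=q\mathbb Z$ occurs for the lattice $\mathbb Z^n$, and we exclude it using (S3).

To prove Theorem 4.1, we expand a test of coordinate $s$ in tree-shaped polynomials of the noise. By linearity, the branches of these trees can be computed from the observation. From the branches we rebuild every sign-odd statistic that the test uses. Averaging those statistics out leaves an even or odd function of $Y_s$, whose center of symmetry locates $Y_s$.

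## 5 Conclusions

For Barnes–Wall labels, conditional differential entropy alone decides whether high-dimensional regression succeeds. Our statements are per coordinate and asymptotic. We do not prove exact recovery of the whole label, a convergence rate, or an efficient algorithm. For unbalanced models we do not know whether the random signs are needed.

## Appendix A Missing Proofs

We first prove the results of Section 3 assuming Theorem 4.1, and then prove that theorem. Newly introduced Gaussians are standard and independent of everything else.

### A.1 Crude Gaussian Bounds

**Lemma A.1.** *There is an absolute constant $c_0$ such that, for all $t>0$:*

*(a) $h([\sqrt t\,\mathbf G])\ge-c_0n/t^2$.*

*(b) For any random vector $\mathbf W$, side information $S$, and function $\hat{\mathbf W}$ of $([\mathbf W],S)$,*
$$H(\mathbf W\mid[\mathbf W],S)\le \mathbb E\|\mathbf W-\hat{\mathbf W}\|^2/(2t)+c_0nt^2 .$$

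*Proof.* Let $\mathbf Z=\sqrt t\,\mathbf G$, let $\mu(\mathbf Z)=\mathbb E[\mathbf Z\mid[\mathbf Z]]$, and put $a=a(t)=\mathbb E\|\mu\|^2/(nt)$. The map $\mu$ is odd and commutes with (S1) and (S2). Its linear Hermite part is therefore $a\mathbf Z$. The remainder has degree at least three and squared norm $(a-a^2)nt$.

For $\theta<1$, consider the periodic map $\tilde\mu(\mathbf z)=\mathbb E\mu(\mathbf z+\sqrt{(1-\theta)t}\,\mathbf G)$ under $\mathbf z\sim\mathcal N(0,\theta tI)$. It satisfies
$$\mathbb E\langle\tilde\mu,\mathbf z\rangle=a\theta nt,\qquad \mathbb E\|\tilde\mu\|^2\le\big(a^2\theta+(a-a^2)\theta^3\big)nt .$$
By Cauchy–Schwarz, $a(\theta t)\ge a/(a+\theta^2(1-a))$. So $t^2a(t)/(1-a(t))$ is nonincreasing.

Choose $t_*$ with $a(t_*)=1/2$. Then $1-a(t)\le(t/t_*)^2$ and $a(t)\le(t_*/t)^2$. De Bruijn's identity on the torus reads $\frac{d}{dt}h([\mathbf Z])=na(t)/(2t)$. Integrating gives
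$$H(\mathbf Z\mid[\mathbf Z])\le\tfrac n4(t/t_*)^2,\qquad -h([\mathbf Z])\le\tfrac n4(t_*/t)^2 .$$
At $t=t_*$, identity (1) yields $|\log(2\pi et_*)|\le1/2$. This proves (a), and also $H(\mathbf Z\mid[\mathbf Z])\le c_0nt^2$.

Pairing $\lambda$ with $-\lambda$ gives
$$H(\mathbf Z\mid[\mathbf Z])=\mathbb E\log\sum_{\lambda\in\Lambda}e^{-\|\lambda\|^2/2t}\cosh\frac{\langle\mathbf Z,\lambda\rangle}t\ge\log\sum_{\lambda\in\Lambda}e^{-\|\lambda\|^2/2t}.\tag2$$
By Poisson summation, translating $\Lambda$ cannot increase the last sum. Part (b) follows by bounding the entropy by the cross entropy with a discrete Gaussian centered at $\hat{\mathbf W}$. ∎

### A.2 Proof of Theorem 3.1

Steps 1–3 treat a finite model. By (1), it suffices to consider a subsequence on which $h([\mathbf Y]|\mathbf X)/n$ has a negative limit and $Q$ is defined, and to show there that $H(\mathbf Y|\mathbf X,[\mathbf Y])=o(n)$.

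**Step 1: $Q\ne\mathbb R$.** Let $\mathbf U$ be independent of the data, with i.i.d. $Q$-valued coordinates of finite variance. We claim that
$$h([\mathbf Y+\mathbf U]\mid\mathbf X)-h([\mathbf Y]\mid\mathbf X)=I(\mathbf U;[\mathbf Y+\mathbf U]\mid\mathbf X)=o(n).\tag3$$
In each term of the chain rule, condition on all other coordinates of $\mathbf U$ and on $\xi_s$. By (S1), the information is then at most $nI(U_0;W)$, where $W\sim\nu_{U_0}$.

Let $\bar U$ be a finite quantization of $U_0$. Then $I(\bar U;W)\to0$, because $d_n(U_0)\to0$. Also $I(U_0;W|\bar U)\le\mathbb E(U_0-\bar U)^2/(2\sigma^2)$, which can be made arbitrarily small. This proves (3).

If $Q=\mathbb R$, take $\mathbf U=\sqrt t\,\mathbf G$ with $t$ large. Lemma A.1(a) and (3) contradict the negative limit.

**Step 2: $Q\ne q\mathbb Z$ for $q>0$.** Suppose $Q=q\mathbb Z$. Let $\mathbf U$ be uniform on $\{-1,0,1\}^n$, and put $\mathbf Y^1=\mathbf Y+q\mathbf U$. This is again a finite model. By (3) and Step 1, its group $Q_1$, defined along a further subsequence, is not $\mathbb R$. By data processing it contains $q\mathbb Z$. Write $Q_1=2q'\mathbb Z$, so that $q/q'$ is an integer.

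Fix $\delta\in(0,1]$. Write $\mathbf Y+\delta\mathbf G=\mathbf D+q'\mathbf K$, with $\mathbf D\in[0,q')^n$ and $\mathbf K\in\mathbb Z^n$. Then $H(\mathbf K)\le c_1n$, with $c_1$ independent of $\delta$.

Note that $\mathbf D$ also equals $\mathbf Y^1+\delta\mathbf G$ modulo $q'$. Mutual information is at most the mean divergence between the channel outputs of two independent inputs. So Theorem 4.1 for $\mathbf Y^1$ gives, along a subsequence,
$$I(\mathbf Y^1;\mathbf D\mid\mathbf X,[\mathbf Y^1])\le\big(\varepsilon+\varepsilon/(8\delta^2)+o(1)\big)n .$$
This applies to every $\varepsilon$ and inside every subsequence, so the left side is $o(n)$. With (3), we get $I(\mathbf U;[\mathbf Y^1]\mid\mathbf X,\mathbf D)=o(n)$.

Let $\mathbf U^{(L)}$ be a sum of $L$ independent copies of $\mathbf U$. The entropy increments of a random walk are nonincreasing, by data processing [19]. Hence, for fixed $L$,
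$$I(\mathbf U^{(L)};[\mathbf Y+q\mathbf U^{(L)}]\mid\mathbf X,\mathbf D)=o(n).$$
Revealing $\mathbf K$ as well determines $[q\mathbf U^{(L)}-\delta\mathbf G]$. Writing $J(\mathbf V):=I(\mathbf V;[q\mathbf V+\delta\mathbf G])$, we obtain $J(\mathbf U^{(L)})\le c_1n+o(n)$.

Now let $\mathbf V$ be any random integer vector whose entries are bounded uniformly in $n$. Then
$$J(\mathbf V)\le I\big(\mathbf V,\mathbf U^{(L)};[q\mathbf V+q\mathbf U^{(L)}+\delta\mathbf G]\big)\le I(\mathbf V;\mathbf V+\mathbf U^{(L)})+J(\mathbf U^{(L)}).$$
The first term on the right is at most $n$ times the capacity of a scalar channel, and this capacity tends to zero as $L\to\infty$. Therefore
$$\limsup J(\mathbf V)/n\le c_1\qquad\text{for every }\delta\in(0,1].\tag4$$

We contradict (4) using (S3). Let $j$ be even and $k=2^j$. The matrix $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ has elementary divisors $1$ and $2$. So $\mathbb Z^k$ has index $e^{\alpha_jk}$ in $\mathbb Z^k+H_j\mathbb Z^k$, where
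$$\alpha_j=(\log2)\,\mathbb E\big(j/2-\mathrm{Bin}(j,\tfrac12)\big)^+\to\infty .$$
Let $\mathbf W$ consist of $n/k$ independent uniform points of $(\mathbb Z^k+H_j\mathbb Z^k)\cap[0,1)^k$. Write $\mathbf W=\mathbf V+H_j\mathbf V'$, with integer vectors whose entries are bounded in terms of $j$. By (S3) and (4),
$$I(\mathbf W;[q\mathbf W+\sqrt2\delta\mathbf G])\le J(\mathbf V)+J(\mathbf V')\le2c_1n+o(n).$$
For $\delta$ small in terms of $j$, we have $I(\mathbf W;q\mathbf W+\sqrt2\delta\mathbf G)\ge(\alpha_j-1)n$. By Lemma A.1(b), reduction modulo $\Lambda$ loses at most $(q^2/2+1+c_0)n$. This is a contradiction for large $j$.

**Step 3: $Q=\{0\}$.** Theorem 4.1 and Lemma A.1(b) bound $H(\mathbf Y|\mathbf X,[\mathbf Y])/n$ by $\varepsilon+\varepsilon/t+c_0t^2+o(1)$, along a subsequence of any subsequence. Let $\varepsilon\to0$ and then $t\to0$.

**Step 4: general models.** Only the upper bound remains. Let $\bar X=(\pi(X),\pi(\iota X))$ for a finite quantizer $\pi$. Let $\xi$ be an odd finite-valued function of $Y$, and put $N=\xi-Y+\sigma G$. Then $(\bar X,Y+N)$ is a finite model. Revealing $\mathbf N$ gives
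$$H(\mathbf Y\mid\mathbf X,[\mathbf Y])\le\frac{n\,\mathbb E(\xi-Y)^2}{2\sigma^2}+H(\mathbf Y+\mathbf N\mid\bar{\mathbf X},[\mathbf Y+\mathbf N]).$$
The upper limit per coordinate is thus at most $\mathbb E(\xi-Y)^2/(2\sigma^2)+h(\xi+\sigma G|\bar X)^+$.

Let $\xi\to Y$ in $L^2$, then refine $\pi$, and then let $\sigma\downarrow0$. Entropy is upper semicontinuous under $L^2$ convergence, and mutual information is the supremum over finite quantizations. So the bound tends to at most $h(Y|X)^+$. ∎

### A.3 Proofs of Theorem 3.2 and the Corollaries

*Proof of Theorem 3.2.* By (S1), it suffices to treat site $0$.

Suppose $h(Y|X)>0$. Let $A=Y+tG$, with $t$ so large that $h(Y|X,A)>0$. Applying Theorem 3.1 and (1) to both models gives $I(\mathbf A;[\mathbf Y]|\mathbf X)=o(n)$. The $A_s$ are independent given $\mathbf X$, so $I(A_0;[\mathbf Y]|\mathbf X)\to0$. Pinsker's inequality and truncation give
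$$\mathbb E[A_0|\mathbf X,[\mathbf Y]]-\mathbb E[A_0|\mathbf X]\to0\quad\text{in }L^2 .$$
These are also the conditional means of $Y_0$.

Suppose $h(Y|X)<0$. The regressor can add known noise. So we may replace $Y$ by $Y+\sigma G$ with $\sigma$ small, and assume a positive continuous conditional density $p(y|x)$ and finite entropy.

Let $N$ be a standard Gaussian. Let $B$ be an independent Bernoulli variable, with positive mean so small that $h(Y+BN|X,B)<0$. By Theorem 3.1,
$$I(\mathbf N;[\mathbf Y+\mathbf{BN}]\mid\mathbf X,\mathbf B)\ge n\,\mathbb E[B]\,I(N;Y+N|X)-o(n).$$
Put $W=Y_0+N_0$ and $O=(\mathbf X,[\mathbf Y+N_0e_0])$. Conditioning on the other coordinates of $\mathbf N$ bounds the left side by $n\,\mathbb E[B]\,I(N_0;O)$. Since $N_0\to(W,X_0)\to O$ is a Markov chain, $I(N_0;W|O)\to0$.

Let $W'$ be a conditionally independent copy of $W$ given $O$. By Pinsker's inequality, the densities proportional to $p(W-u|X_0)e^{-u^2/2}$ and $p(W'-u|X_0)e^{-u^2/2}$ become close in total variation. For fixed $x$, this family is continuous in $W$. It is also injective, because a probability density is not periodic. By tightness, $W-W'\to0$ in probability, and by uniform integrability also in $L^2$. Finally,
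$$\mathbb E\operatorname{Var}(Y_0|\mathbf X,[\mathbf Y])=\mathbb E\operatorname{Var}(W|O,N_0)\le\mathbb E\operatorname{Var}(W|O)\to0. \qquad∎$$

*Proof of Corollary 1.* Apply Theorem 3.1 to $e^{-c}Y$ with and without $X$, and subtract. ∎

*Proof of Corollary 2.* Take $X$ constant and $\mathbb P(Y=y)\propto e^{-y^2/2}$ on $c\mathbb Z$. Then $h(Y)=-\infty$. The computation (2) on $\Lambda\cap c\mathbb Z^n$, together with Theorem 3.1, gives
$$\log\sum_{\lambda\in\Lambda\cap c\mathbb Z^n} e^{-\|\lambda\|^2/2}\le H(\mathbf Y|[\mathbf Y])=o(n).$$
The same holds for $\Lambda^*$. This proves the first claim.

Let $f$ be bent, so that $m$ is even. By Poisson summation, its sum over an affine subspace of dimension $k$ is divisible by $2^{\max(0,k-m/2)}$. Also $\lfloor(m-k)/2\rfloor+\max(0,k-m/2)\ge\lfloor m/4\rfloor$. So $cf\in\Lambda^*$ for $c=2^{(m-1)/4-\lfloor m/4\rfloor}\in\{2^{-1/4},2^{1/4}\}$. ∎

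### A.4 Polynomial Calculus for Theorem 4.1

**Splitting the randomness.** Fix $\varepsilon\in(0,1)$. At each site we build $w=(X,\xi,G)$ from two independent parts.

- The part $\omega$ consists of a *mark*, present with probability $\varepsilon$, a Gaussian $G^1$, and, if there is no mark, a copy of $(X,\xi)$.
- The part $\eta=(X',\xi',G^2)$ has the same law as $w$.

Set $G=\sqrt{1-\varepsilon}\,G^1+\sqrt\varepsilon\,G^2$. Take $(X,\xi)$ from $\eta$ at marked sites and from $\omega$ elsewhere.

Choose an orthonormal basis of functions of $(X,\xi)$ that contains $1$ and whose members are even or odd under $(X,\xi)\mapsto(\iota X,-\xi)$. Multiply by the normalized Hermite polynomials in $G$, and discard the constant function. We call the resulting functions $\chi_a$ *features*. Each is even or odd under $(X,\xi,G)\mapsto(\iota X,-\xi,-G)$.

Let $|a|$ be the Hermite degree, plus one if the first factor is not constant. Then
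$$\mathbb E[\chi_a(w)|\omega]=(1-\varepsilon)^{|a|/2}\psi_a(\omega),$$
where the $\psi_a$ are centered, orthonormal and have all moments. Also, $\mathbb E[\chi_a(\eta)|w]$ is a nonzero multiple of $\chi_a(w)$. So some multiple $b_a$ of $\chi_a$ satisfies $\mathbb E[b_a(\eta)\chi_{a'}(w)]=\delta_{aa'}$.

**Tensors.** Let $(p_i)_{i\in E}$ be a finite family of vectors over $\mathbb F_2$, of rank $r$. Define $T((s_i)_{i\in E})=n^{(1-r)/2}$ if $s_i=Lp_i$ for some linear map $L$ from the span to $\mathbb F$, and $0$ otherwise. Then $\|T\|^2=n$.

For $A\subset E$, let $\kappa(A)=\dim(\operatorname{span}A\cap\operatorname{span}(E\setminus A))$. This function is symmetric and submodular. As a matrix from the indices in $A$ to the other indices, $T$ consists of $n^{\kappa(A)}$ equal constant submatrices on disjoint rows and columns. Its operator norm is therefore
$$\|T\|_A=n^{(1-\kappa(A))/2}.\tag5$$
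Deleting the entries where two given indices coincide at most doubles this norm.

To *glue* two families along a vector of each, we identify those two vectors in the direct sum of the spans.

**Patterns.** A *pattern* $M$ consists of nonzero vectors: a root $p_0$, and pairwise distinct legs $p_1,\dots,p_N$ carrying features $a_1,\dots,a_N$. Here $N\ge0$, and a leg may equal the root. The degree of $M$ is $\sum_i|a_i|$. An isomorphism is a linear bijection of spans that matches the roots and matches the legs with their features. Define a random vector by
$$M(\omega)_s=\sum_{s_1,\dots,s_N\text{ distinct}}T_M(s,s_1,\dots,s_N)\prod_i\psi_{a_i}(\omega_{s_i}).$$
Define $M(w)$ in the same way, using the $\chi_a$.

All but a fraction $O(1/n)$ of the maps $L$ are injective. Hence $\frac1n\mathbb E\langle M(\omega),M'(\omega)\rangle$ tends to the number of isomorphisms $M\to M'$. Let $\mathcal V$ be the Hilbert space spanned by the patterns with this inner product. Random vectors $U_n$ *represent* $v\in\mathcal V$ if
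$$\tfrac1n\mathbb E\|U_n-v'(\omega)\|^2\to\|v-v'\|^2$$
for every finite combination $v'$ of patterns.

The $GL(\mathbb F)$-orbits of tuples of nonzero sites are exactly the sets $\{(Lp_i):L\text{ injective}\}$. This gives the following criterion.

**(R)** Let $U_n$ be $GL(\mathbb F)$-equivariant, expanded in products of the $\psi_a$ at distinct sites, with $\mathbb E\|U_n\|^2=O(n)$. Suppose that the terms of degree above $K$ contribute $o_K(1)\,n$, uniformly in $n$, and that the terms with a zero index contribute $o(n)$. If $\frac1n\mathbb E\langle U_n,M(\omega)\rangle$ converges for each $M$, then $U_n$ represents the element of $\mathcal V$ with these inner products.

**Wick products.** For variables with all moments, Wick products are defined recursively by
$$\prod_{i\in W}Z_i=\sum_{A\subseteq W}{:}Z^A{:}\;\mathbb E\prod_{i\in W\setminus A}Z_i .$$
The diagram formula [18] states that, for disjoint *rows* $W_j$,
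$$\prod_j{:}Z^{W_j}{:}\;=\sum{:}Z^A{:}\prod_V\operatorname{cum}(Z_i:i\in V).\tag6$$
The sum is over sets $A$ of *free* indices and partitions of the remaining indices into parts $V$, none of which lies in a single row.

For the variables $\psi_a(\omega_s)$, a cumulant vanishes unless all its sites agree. Wick products over distinct sites are ordinary products, and Wick products over different sets of sites are orthogonal. So a Wick polynomial of fixed order with coefficient tensor $T$ has $L^2$ norm $O(\|T\|)$.

**Blocks.** The legs different from the root split uniquely into minimal groups whose spans are independent modulo $p_0$. Each group, together with the root, is a *block*. Write $M\cdot M'$ for gluing at the roots. Every pattern is then a product of blocks and at most one leg at the root.

A block is *global* if its root is not in the span of its legs. Its value then does not depend on $s$. A pattern is *connected* if it has a leg and no global block. Equivalently, it has a leg and $\kappa\ge1$ on all nonempty proper subsets. Let $\mathcal V_c$ be the closed span of the connected patterns, and let $\Pi$ be the projection onto it.

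**Lemma A.2** (Gaussian Limit). *For uniform $s$, the family $\zeta_s(\omega)=(\omega_s,(B(\omega)_s)_B)$ converges in law and in moments to $\zeta=(\omega_*,(\beta_B)_B)$. The components of $\zeta$ are independent, and $\beta_B\sim\mathcal N(0,|\operatorname{Aut}B|)$. Up to $o(1)$ in $L^2$, $M(\omega)_s$ is the Hermite product of its block values, times its root feature if it has one. Thus $\mathcal V$ embeds isometrically in $L^2(\zeta)$.*

*Proof.* The tensor $T_M(s,\cdot)$ has norm one and factors over the blocks and the root leg. Across any split of the legs that cuts a block, its operator norm is at most $n^{-1/2}$. This follows from the argument for (5), applied modulo $p_0$.

Expand $B(\omega)_sM(\omega)_s$ by (6). Each part pairs a leg of $B$ with a leg of $M$. A term with at least one pair is $O(n^{-1/2})$, unless it pairs all of $B$ with whole factors of $M$. In that case it contains an inner product, which vanishes in the limit unless the pairing is an isomorphism. If $M$ contains $\ell$ copies of $B$, and $M^-$ has one fewer, we get
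$$B(\omega)_sM(\omega)_s=(B\cdot M)(\omega)_s+\ell\,|\operatorname{Aut}B|\,M^-(\omega)_s+o(1).$$
This is the Hermite recursion. The errors have small coefficient tensors, so by (6) they stay small under further multiplication. Hence the moments of the blocks converge to Gaussian moments. Finally, a block depends on $\omega_s$ only through terms of weight $O(1/n)$, which gives independence from $\omega_*$. ∎

Under this embedding, the Gaussian derivative $\partial_B$ is the adjoint of $M\mapsto B\cdot M$.

**Cores.** A *core* $P$ is a family $p_0,\dots,p_k$ with root $p_0$ and $k\ge3$, such that $\kappa=1$ on singletons and $\kappa(A)\ge2$ when $2\le|A|\le k-1$. For connected patterns $M_i$, define $P[M_1,\dots,M_k]$ by gluing the root of $M_i$ to $p_i$. Its root is $p_0$ and its legs are those of the $M_i$. Its tensor is the contraction of $T_P$ with the $T_{M_i}$.

The *charge* of a pattern is $\sum p_i\otimes p_i$, summed over the legs with odd features. A block is *even* if its charge is $0$, and *odd* if its charge is $p_0\otimes p_0$.

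**Lemma A.3** (Decomposition of Odd Blocks). *Each $P[M_1,\dots,M_k]$ is a connected block. The leg sets $A_i$ of the $M_i$ are its maximal proper sets of legs with $\kappa=1$. Every odd block has this form.*

*Proof.* The glued pattern is connected, since 2-sums of connected matroids are connected [14]. Also $\kappa(\bigcup_{i\in I}A_i)=\kappa_P(I)$. In a connected family, submodularity gives a *union rule*: if two intersecting proper subsets have $\kappa\le1$, then so does their union.

Suppose a maximal proper set $A$ of legs with $\kappa(A)=1$ meets two of the $A_i$. By the union rule and the definition of a core, it meets all of them. By maximality, the legs outside $A$ lie in one of them, say $A_1$. The union rule for $A_1$ and the complement of $A$ now gives $\kappa_P(\{0,1\})\le1$, a contradiction. This identifies the maximal sets.

If the legs split into two sets that are independent modulo $p_0$, both sets would have $\kappa\le1$. This is impossible since $k\ge3$. So the pattern is a block.

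Now let $B$ be an odd block. Its charge puts $p_0$ in the span of its legs, so $B$ is connected. We claim that its legs cannot be split into two sets that both have $\kappa=1$.

Suppose they can, with spans $U$ and $U'$. Since $B$ is a block, $U+\langle p_0\rangle$ and $U'+\langle p_0\rangle$ meet in dimension at least two. Hence $p_0\notin U\cup U'$. Write $p_0=u+u'$ with $u\in U$ and $u'\in U'$. The line $U\cap(U'+\langle p_0\rangle)$ is spanned by $u\notin U'$, so $U\cap U'=0$. The charge lies in $U\otimes U+U'\otimes U'$, but $p_0\otimes p_0$ has the nonzero cross term $u\otimes u'$. This proves the claim.

Suppose two distinct maximal proper sets $A,A'$ of legs with $\kappa=1$ intersect. By the union rule they cover all legs. Symmetry and submodularity give $\kappa(A\setminus A')+\kappa(A'\setminus A)\le2$, so $(A,A'\setminus A)$ is a forbidden split. The maximal sets therefore partition the legs into $k\ge3$ parts $A_i$.

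Let $p_i$ be the nonzero vector common to the spans of $A_i$ and its complement. Replacing each $A_i$ by $p_i$ preserves $\kappa$ on unions of parts, so by maximality it gives a core $P$. The patterns $M_i=(p_i;A_i)$ are connected, and $B=P[M_1,\dots,M_k]$. ∎

By Lemma A.3, an isomorphism of glued patterns consists of an isomorphism of the cores and isomorphisms of the branches. So gluing extends to a bounded map $\Gamma_P:\mathcal V_c^{\otimes k}\to\mathcal V$, with $\Gamma_P^*\Gamma_P=\sum_{\pi\in\operatorname{Aut}P}\pi$. Nonisomorphic cores have orthogonal ranges. Every $g$ in the closed span of the odd blocks thus satisfies
$$g=\sum_P\Gamma_P\Gamma_P^*g\,/\,|\operatorname{Aut}P|.\tag7$$

**Lemma A.4** (Rebuilding from Branches). *Let $v_1,\dots,v_k$ be finite combinations of connected patterns. The vector*
$$\mathbf 1_{s\ne0}\sum_{s_1,\dots,s_k}T_P(s,s_1,\dots,s_k)\;{:}v_1(\omega)_{s_1}\cdots v_k(\omega)_{s_k}{:}$$
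*represents $\Gamma_P(v_1\otimes\cdots\otimes v_k)+\sum_io_i$. Here the Wick product is that of the $k$ displayed variables. The element $o_i\in\mathcal V_c$ is defined by $\langle o_i,M\rangle=\langle v_i,P^{(i)}[M,(v_j)_{j\ne i}]\rangle$ for connected $M$, where $P^{(i)}$ is $P$ rooted at $p_i$ and $M$ is glued at $p_0$.*

*Proof.* By linearity, let each $v_i$ be a single pattern, and regard it as a row in (6). Join two rows if they share a part. By the defining recursion, the Wick product keeps exactly those diagrams in which every component of this graph has a free leg. The diagram with no edges represents $\Gamma_P(v_1\otimes\cdots\otimes v_k)$.

Suppose row $i$ has a free leg, and the graph without $i$ has a component $I$ with $|I|\ge2$. Let $J\ni i$ be the set of the other rows. Every component of the graph on $J$ has a free leg. Order the tensors as follows:

1. First come the rows of $I$, each after the first being adjacent to an earlier one.
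2. Next comes $T_P$.
3. Last come the rows of $J$, by decreasing distance within $J$ from a row with a free leg.

Place each cumulant that touches $I$ just after its earliest row. Such a cumulant touches $J$ at most in $i$. Place every other cumulant just before its latest row.

Regard the indices that a tensor shares with earlier tensors as its inputs, and the rest as its outputs. Every tensor after the first has both. The norm of the contraction is at most the norm of the first tensor times the operator norms of the others.

The first norm is at most $\sqrt n$. By (5), the other rows contribute $O(1)$. So do the cumulants, which are diagonal tensors. The core has at least two inputs and two outputs, so it contributes at most $n^{-1/2}$. The diagram thus has norm $O(1)=o(\sqrt n)$.

In every remaining diagram with an edge, each row that has a free leg meets all edges. Since $k\ge3$, the graph is then a star, only its center $i$ has free legs, and all parts are pairs.

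Let $U$ be the sum of the star diagrams centered at $i$. It is obtained from the tensor of $v_i$ by a contraction of bounded operator norm, so (R) applies. For a pattern $M$ with at least one leg, summing over the pairings gives
$$\mathbb E\langle U,M(\omega)\rangle=\mathbb E\big\langle v_i(\omega),P^{(i)}[M,(v_j)_{j\ne i}](\omega)\big\rangle+o(n).$$
This is $o(n)$ if $M$ has a global block, because $v_i$ has none. Also $\mathbb EU=0$. Hence $U$ represents $o_i$. ∎

**Contexts.** Put $y(\omega)=\xi\mathbf 1_{\text{unmarked}}+\sigma\sqrt{1-\varepsilon}\,G^1$. Let $O$ consist of the marks, the inputs at unmarked sites, and $[(y(\omega_s))_s]$. Given $\eta$ and the marks, $O$ and $(\mathbf X,[\mathbf Y])$ determine each other.

A *context* $C$ is a pattern with one extra nonzero vector $p_*$, called the hole. The hole differs from every leg and lies in the span of the other vectors. The pattern $C\circ M$ is obtained by gluing the root of $M$ to the hole.

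**Lemma A.5** (Branches Are Observable). *Let $F(w)\in[-1,1]^n$ be equivariant under (S1), and suppose $\frac1n\mathbb E\langle F,M(w)\rangle$ converges for every $M$. Then $\mathbb E[F|\omega]$ represents some $f\in\mathcal V$.*

*Suppose also that $F$ is a function of $(\mathbf X,[\mathbf Y])$. For each context $C$, the rule $\langle C^\dagger f,M\rangle=\langle f,C\circ M\rangle$ defines an element of $\mathcal V$ that is represented by a function of $O$. Its components decay geometrically with the degree.*

*Proof.* Let $F_j$ be the part of the feature expansion of $F$ that involves exactly $j$ sites. By translation equivariance, the terms with a zero index carry at most a fraction $(j+1)/n$ of its squared norm. Conditioning on $\omega$ damps degree $K$ by $(1-\varepsilon)^{K/2}$. So (R) gives the first claim.

Let $C$ have $k$ legs, with features $a_1,\dots,a_k$. Define $U_0=0$ and, for $s_*\ne0$,
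$$U_{s_*}=\sum_{s_0}\ \sum_{s_1,\dots,s_k\text{ distinct}}T_C(s_0,s_*,s_1,\dots,s_k)\,\mathbb E\Big[F_{s_0}(w)\prod_ib_{a_i}(\eta_{s_i})\,\Big|\,\omega\Big].$$
This is a function of $O$, since the expectation is over $\eta$ only.

At site $s_i$ it applies the bounded operator $\phi\mapsto\mathbb E[b_{a_i}(\eta)\phi(w)|\omega]$, which kills constants. Split this operator into its mean $\langle\chi_{a_i},\phi\rangle$ and a centered remainder. Let $A$ be the set of legs that use the remainder. Their site indices stay free.

Fix those indices, and view $T_C$ as a matrix with columns indexed by $s_*$. The columns have disjoint supports, because the other vectors span the hole. Each column has norm at most $1$. If $A\ne\emptyset$, each has norm at most $n^{-1/2}$, because every leg is linearly independent of the hole. So $F_j$ contributes an $L^2$ norm of at most
$$O\big(j^k(1-\varepsilon)^{j/2}\big)\sqrt n,$$
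with an extra factor $n^{-1/2}$ if $A\ne\emptyset$.

Summing over $j$, the terms with $A\ne\emptyset$ total $O(1)$. The term with $A=\emptyset$ decays geometrically in the degree and meets the conditions of (R). Its normalized inner product with $M(\omega)$ tends to $(1-\varepsilon)^{-\deg C/2}\langle f,C\circ M\rangle$. ∎

### A.5 Proof of Theorem 4.1

**Step 1: the tests.** For rational $r$, let $F^r_0$ be the indicator that $\nu_r$ has larger density than $\nu_0$. It is a function of $[\mathbf Y]$ and the inputs away from site $0$. It is invariant under $GL(\mathbb F)$ and under the sign changes with $q(0)=0$, where a sign change acts on the inputs by $\iota$. The sign changes with $q(0)=1$ turn it into $F_0^{-r}$. Define $F^r_s$ by translation.

Let $F$ be one of the two fields $(F^r\pm F^{-r})/2$. A sign change multiplies $F_s$ by $(-1)^{eq(s)}$, where $e=0$ for the plus sign and $e=1$ for the minus sign. We use two modifications of $F$:

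- $F_s^{(u)}$, for rational $u$, is $F_s$ with $Y_s$ replaced by $Y_s+u$. It is a function of $(\mathbf X,[\mathbf Y])$.
- $F_s^{[y]}$ is $F_s$ with $Y_s$ replaced by $y+\sigma\sqrt\varepsilon\,G$, averaged over $G$. It does not depend on $w_s$ and is uniformly Lipschitz in $y$.

Pass to a subsequence on which Lemma A.5 applies to all these fields. Call the limits $f^{(u)}$ and $\phi(y,\beta)$, and put $f=f^{(0)}$. We may take $\phi$ bounded and Lipschitz in $y$. At an unmarked site, $\mathbb E[F^{(u)}_s|\omega]$ equals $\mathbb E[F^{[y]}_s|\omega]$ evaluated at $y=y(\omega_s)+u$. So Lemma A.2 gives
$$f^{(u)}(\zeta)=\phi(y(\omega_*)+u,\beta)\qquad\text{when }\omega_*\text{ is unmarked}.\tag8$$

Apply sign equivariance with $q$ a product of two linear forms. It shows that every pattern occurring in $f$ has charge $e\,p_0\otimes p_0$. The span of a block meets the span of the rest of the pattern only in $\langle p_0\rangle$. Hence every block occurring in $f$ is even or odd. Moreover, reflecting $\omega_*$ and negating the odd blocks multiplies $f$ by $(-1)^e$.

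**Step 2: known elements.** Call $v\in\mathcal V$ *known* if, for every $\delta>0$, there are a finite combination $v'$ and random vectors $V_n$, generated from $\omega$, such that
$$\|v-v'\|\le\delta,\qquad\limsup\tfrac1nI(\omega;V_n|O)\le\delta,\qquad\limsup\tfrac1n\mathbb E\|V_n-v'(\omega)\|^2\le\delta^2 .$$
Information costs are subadditive when the $V_n$ are generated independently given $\omega$. So the known elements form a closed subspace $\mathcal K$. It contains everything represented by a function of $O$. It also contains each global block, because revealing one noisy real number costs $O(1)$.

Take a dense sequence in $\mathcal K$, and reveal the $V_n$ for its first $\ell$ members, with $\delta=\ell^{-2}$. Let $\ell\to\infty$ slowly enough. This gives side information $S$ with $I(\omega;S|O)=o(n)$ that serves for all known elements.

Let $\omega'$ be a conditionally independent copy of $\omega$ given $(O,S)$. A *limit coupling* $(\zeta,\zeta')$ is a subsequential weak limit of $(\zeta_s(\omega),\zeta_s(\omega'))$, with $s$ uniform. By Lemma A.2,
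$$v\in\mathcal K\iff v(\zeta)=v(\zeta')\text{ almost surely under every limit coupling}.\tag9$$
For the reverse implication, take $V_n=\mathbb E[v'(\omega)|O,S]$.

We use two principles. Let $\mathcal H$ be a closed subspace of the closed span of the blocks.

*Shifting.* Suppose $v$ decays geometrically in the degree, and $v$ and all its iterated derivatives along $\mathcal H$ are known. Then $v(\cdot+b)$ is known for every $b\in\mathcal H$. Indeed, the Taylor series converges in $L^2$, because $\partial_b$ has norm at most $\|b\|\sqrt K$ in degrees up to $K$.

*Averaging.* Suppose $\mathcal H\subseteq\mathcal K$, and $v(\zeta+b)=v(\zeta'+b)$ almost surely for each $b\in\mathcal H$. Let $\bar v$ be the average of $v$ over the Gaussian coordinates in $\mathcal H$. Then $\bar v(\zeta)=\bar v(\zeta')$. To see this, note that $\zeta$ and $\zeta'$ have the same $\mathcal H$-coordinates. So one integration over $b$ averages out the first $\ell$ of these coordinates on both sides. Now let $\ell\to\infty$ and use martingale convergence.

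**Step 3: branches and their gluings are known.** Let $\mathcal W$ be the closed span of the elements $\Pi C^\dagger f$, over all contexts $C$.

A derivative of $C^\dagger f$ along a global block has the form $C'^\dagger f$, where $C'$ is $C$ with that block added. So it is known, by Lemma A.5. Shifting and averaging over the global blocks, and using (9), we find that $\Pi C^\dagger f$ plus a constant is known. Thus $\mathcal W\subseteq\mathcal K$.

We claim that
$$\Gamma_P(\mathcal W^{\otimes k})\subseteq\mathcal K\qquad\text{for every core }P.\tag{10}$$
Take $v_1,\dots,v_k\in\mathcal W$. The terms $o_i$ of Lemma A.4 are bounded multilinear functions of the $v_j$. They lie in $\mathcal W$. Indeed, if $v_i=\Pi C^\dagger f$ and the other $v_j$ are patterns, then $o_i=\Pi C'^\dagger f$. Here $C'$ is obtained by gluing $P^{(i)}$, with its branches, into the hole of $C$, and taking $p_0$ as the new hole. The general case follows by continuity.

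Choose approximants $v_i'\in\mathcal V_c$ and estimators for them, with accuracy and cost $O(\delta^2)$. Reveal $v_i'(\omega)+\delta\mathbf G_i$. Conditioning first on the estimators shows that this costs $O(\delta^2)n$.

Treat the Gaussians $\mathbf G_i$ as extra features, and apply Lemma A.4 to the revealed vectors. The output is a function of those vectors. By boundedness, it represents an element within $O(\delta)$ of $\Gamma_P(v_1\otimes\cdots\otimes v_k)+\sum_io_i$. This sum is therefore known. Since the $o_i$ are known, (10) follows.

**Step 4: the odd statistics used by $f$ are known.** For a pattern $M$, define $g_M$ in the closed span of the odd blocks by $\langle g_M,B\rangle=\langle f,B\cdot M\rangle$ for odd $B$. If $g_M\ne0$, the charge rule of Step 1 shows that this identity holds for every block $B$.

Contract $\Gamma_P^*g_M$ with connected patterns in all slots but one. The result is $\Pi C^\dagger f$, where $C$ consists of $P$, those branches and $M$, and the hole is the remaining slot. So every such contraction lies in $\mathcal W$, which means that $\Gamma_P^*g_M\in\mathcal W^{\otimes k}$. By (7) and (10), $g_M$ is known.

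Let $\mathcal H\subseteq\mathcal K$ be the closed span of the $g_M$. The derivative of $f$ vanishes along every odd direction orthogonal to $\mathcal H$. On unmarked sites $y(\omega_*)$ has a positive density, and $\phi$ is continuous in $y$. So by (8) we can write $\phi=\phi(y,g,\gamma)$, where $g$ lists the $\mathcal H$-coordinates and $\gamma$ lists the even blocks. By Step 1,
$$\phi(-y,-g,\gamma)=(-1)^e\phi(y,g,\gamma).$$
Its average $\bar\phi(y,\gamma)$ over $g$ is therefore even or odd in $y$.

**Step 5: locating the label.** Fix a limit coupling. The two copies have the same mark, and we work on the event that it is absent. Put $y=y(\omega_*)$, $y'=y(\omega_*')$ and $\Delta=y-y'$.

Every iterated derivative of $f^{(u)}$ along blocks has the form $C^\dagger f^{(u)}$, where the hole of $C$ equals its root. So it is known. Shift, average over $\mathcal H$, and use (8). For every finitely supported shift $c$ of the even blocks we get, almost surely,
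$$\bar\phi(y+u,\gamma+c)=\bar\phi(y'+u,\gamma'+c).$$
This holds for all rational $u$, and by continuity for all real $u$.

As a function of $u$, this common value has the same parity about $-y$ as about $-y'$. Composing the two reflections shows that $2\Delta$ is a period of $\bar\phi(\cdot,\gamma+c)$. Integrate over $c$ to average out the first $\ell$ even blocks, and let $\ell\to\infty$. We find that $2\Delta$ is almost surely a period of the deterministic function $z\mapsto\mathbb E\phi(z,\beta)$.

Convolving this function with $\mathcal N(0,(1-\varepsilon)\sigma^2)$ gives $u\mapsto\lim\mathbb E_{\nu_u}F_0$. Adding the two choices of $F$ shows that $2\Delta$ is a period of $\tau_r(u):=\lim\mathbb E_{\nu_u}F_0^r$, for every rational $r$. Therefore
$$d(r)=\tau_r(r)-\tau_r(0)=\tau_r(r)-\tau_r(2\Delta)\le|r-2\Delta|/\sigma .$$
Letting $r\to2\Delta$ gives $2\Delta\in Q$.

**Step 6: conclusion.** Take $(\text{marks},\eta,S)$ as the side information in the theorem. It costs at most
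$$n\Big(\varepsilon H(X,\xi)+\tfrac12\log\tfrac1{1-\varepsilon}\Big)+o(n).$$
Given this side information and $(\mathbf X,[\mathbf Y])$, two independent copies of the label differ at site $s$ by $y(\omega_s)-y(\omega'_s)$.

By Step 5 and uniform integrability, the unmarked sites contribute $o(1)$ to the mean squared distance from $Q$. The marked sites contribute at most $16\varepsilon\sigma^2$. Both bounds tend to zero with $\varepsilon$, which proves the theorem. ∎
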